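\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NX}{n_\mathrm{x}}
\newcommand{\NY}{n_\mathrm{y}}
\newcommand{\NU}{n_\mathrm{u}}
\newcommand{\NP}{n_\mathrm{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Beh}{\mathcal{B}}
\newcommand{\Sch}{\mathcal{P}}

\title{Kernel representations of affine LPV behaviors:\\
existence, lag, and undecidability in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines when the behavior of a minimal LPV state-space representation with affine dependency is exactly the solution set of an input-output equation of finite order. The scheduling set is assumed to be convex with non-empty interior, the state matrix to be invertible in discrete time, and the scheduling signals to be smooth in continuous time. It is shown that an equation of order $L$ exists if and only if the $L$-step observability matrix is injective along every scheduling signal. The main result is that in discrete time the existence of such an equation is undecidable, already for one input, one output, one scheduling variable in $[0,1]$ and a fixed state dimension. In continuous time, for polyhedral scheduling sets, it is decidable. For compact scheduling sets, an exact equation exists generically if and only if there are more outputs than scheduling variables. Finally, the undecidability proof applies also to stabilizability of discrete-time multi-input plants by gain-scheduled output feedback.
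\end{abstract}

\section{Introduction}

\emph{Linear parameter-varying} (LPV) systems are used in two forms. State-space representations, preferably with a static and affine dependency on the scheduling variable (\emph{LPV-SSA}), are the standard for control design. Input-output equations, called \emph{kernel representations} in behavioral theory, are common in identification and data-driven control \cite{Verhoek}. For \emph{linear time-invariant} (LTI) systems the two forms are interchangeable. The state can always be eliminated, and the least order of the resulting equation, the \emph{lag}, is at most the state dimension \cite{Willems}. This paper asks what remains of this elimination theorem for LPV-SSAs.

\medskip\noindent\textbf{Prior work on input-output equations and motivation.}
Petreczky, T\'oth and Merc\`ere \cite{Source} started a behavioral theory of LPV-SSAs. Under a regularity assumption they proved that minimality is equivalent to observability and that minimal realizations are isomorphic. They left kernel representations of these behaviors as an open direction.

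Two lines of work produce input-output equations for LPV-SSAs. The theory of \cite{TothBeh} eliminates the state over a field of meromorphic functions. It divides by functions of the scheduling signal, and so it does not control what happens at their zeros. In \cite{ALPV}, following \cite{Sontag}, the input-output function of a discrete-time LPV-SSA is shown to satisfy an equation with polynomial coefficients. That equation may have solutions which the system cannot generate. Neither result tells whether some equation describes the behavior \emph{exactly}, for all scheduling signals.

For switched systems, where the scheduling set is finite, conversion to ARX models was studied in \cite{Weiland,Paoletti}; see \cite{PWA} for a recent behavioral treatment of piecewise affine systems. Observability along every switching sequence is known to be sufficient for this conversion. That property is decidable \cite{Babaali}, and so are related properties of systems with data losses \cite{Jungers}. These decision procedures enumerate switching sequences, and they do not apply to an interval of scheduling values.

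\medskip\noindent\textbf{Contribution.}
We work under the regularity assumption of \cite{Source}: the scheduling set is convex with non-empty interior and, in discrete time, the state matrix is invertible on it. In continuous time we consider smooth scheduling signals. For minimal LPV-SSAs we prove the following.
\begin{itemize}
\item A kernel representation of order $L$ exists if and only if the $L$-step observability matrix is injective along every scheduling signal. Necessity holds for arbitrary coefficient functions, and polynomial coefficients always suffice.
\item In discrete time, existence of a kernel representation is \emph{undecidable}, and finite lags have no computable bound. This holds for span-reachable systems with rational matrices, one input, one output, one scheduling variable in $[0,1]$, and a fixed, large state dimension.
\item In continuous time, for rational matrices and rational polyhedral scheduling sets, existence is decidable and the lag is computable.
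\item For compact scheduling sets, kernel representations exist generically if and only if the number $\NY$ of outputs exceeds the number $\NP$ of scheduling variables. With $\NX$ states, the sharp bound on the generic lag is then $\lceil \NX/(\NY-\NP)\rceil$.
\end{itemize}
The second item is the main result. Its proof also shows that no algorithm decides whether a discrete-time multi-input LPV-SSA can be stabilized by gain-scheduled output feedback.

We use several known ideas. Sufficiency in the first item is the classical elimination of an observable state, as in \cite{Weiland}, and necessity uses the observability revealing scheduling signals of \cite{Source}. The undecidability proof starts from Hooper's theorem \cite{Hooper} and the usual coding of tapes by real numbers, as does the proof for piecewise affine maps in \cite{Blondel}. An LPV-SSA, however, has no case distinctions, and its scheduling signal is free. The work lies in enforcing all the rules of a computation through one output of an invertible linear system, from every initial state. The third item rests on theorems of Denef and Lipshitz \cite{DL}. The threshold in the fourth item is known for observability of generic nonlinear systems \cite{GK,Ammar}; here genericity is within the finite-dimensional class of LPV-SSAs.

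\medskip\noindent\textbf{Outline.}
Section \ref{sec:pre} fixes the definitions and formulates the problem. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

In \emph{discrete time} (DT) the time axis is $\mathbb{N}=\{0,1,\dots\}$ and $\xi$ denotes the forward shift. In \emph{continuous time} (CT) the time axis is $[0,\infty)$ and $\xi=\frac{d}{dt}$. An LPV-SSA is a system
\begin{equation}\label{eq:sys}
\Sigma\ \left\{
\begin{aligned}
\xi x(t)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t)+D(p(t))u(t),
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^{\NX}$, $u(t)\in\R^{\NU}$, $y(t)\in\R^{\NY}$ and $p(t)\in\PP\subseteq\R^{\NP}$, where $\NX,\NY,\NP\ge1$. The matrices are affine in the scheduling value: $A(\mathbf p)=A_0+\sum_{i=1}^{\NP}\mathbf p_iA_i$, and likewise for $B,C,D$.

The set $\Sch$ of scheduling signals consists of all $\PP$-valued sequences in DT. In CT it consists of all $\PP$-valued $C^\infty$ functions, since input-output equations involve derivatives of $p$. In CT, $u$ and $y$ are piecewise continuous, $x$ is locally absolutely continuous, and equations are required to hold for almost all $t$. The \emph{manifest behavior} $\Beh(\Sigma)$ is the set of all $(y,u,p)$ with $p\in\Sch$ for which some $x$ satisfies \eqref{eq:sys}.

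We use the terminology of \cite{Source,Kalman}. The system $\Sigma$ is \emph{minimal} if no LPV-SSA with fewer states has the same manifest behavior. It is \emph{observable} if for $u=0$ every nonzero initial state gives a nonzero output for \emph{some} scheduling signal. It is \emph{span-reachable} if the states reachable from zero span $\R^{\NX}$. Equivalently, no proper subspace contains the columns of all $B_i$ and is invariant under all $A_i$.

\begin{definition}[\cite{Source}]
The system $\Sigma$ satisfies the \emph{regularity certificate} (RC) if $\PP$ is convex with non-empty interior and, in DT, $A(\mathbf p)$ is invertible for every $\mathbf p\in\PP$.
\end{definition}

Under RC, minimality is equivalent to observability \cite[Theorem 2]{Source}. Factoring out the unobservable subspace preserves both RC and the manifest behavior \cite[Corollary 1]{Source}. It is therefore enough to study minimal systems.

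\begin{definition}\label{def:kernel}
Let $L\ge1$. A \emph{kernel representation of order $L$} of $\Beh(\Sigma)$ is an equation
\begin{equation}\label{eq:kernel}
\sum_{i=0}^{L}R_i(t,p)\,\xi^iw(t)=0,\qquad w=\begin{bmatrix}y\\u\end{bmatrix},
\end{equation}
such that for every $p\in\Sch$, a signal $w$ satisfies \eqref{eq:kernel} if and only if $(y,u,p)\in\Beh(\Sigma)$. In CT, $w$ ranges over the $C^{L-1}$ signals for which $\xi^{L-1}w$ is locally absolutely continuous. The representation is \emph{polynomial} if the entries of $R_i(t,p)$ are fixed polynomials in $p(t),\xi p(t),\dots,\xi^Lp(t)$. The \emph{lag} of $\Beh(\Sigma)$ is the least order of a kernel representation, and it is infinite if there is none.
\end{definition}

In general the matrices $R_i(t,p)$ may depend in any way on $t$ and on the whole signal $p$. Our non-existence results thus do not depend on a choice of coefficient class.

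\begin{example}\label{ex:basic}
Let $x(t+1)=x(t)$ and $y(t)=p(t)x(t)$, with $\PP=[0,1]$. This system is minimal and satisfies RC. Eliminating $x$ gives $p(t)y(t+1)=p(t+1)y(t)$. Now let $p(t)=0$ for $1\le t\le L$ and $p(t)=1$ otherwise. The signal which is $0$ up to time $L$ and $1$ afterwards is not a possible output. However, any $L+1$ consecutive samples of it agree with a possible output, so it satisfies every equation \eqref{eq:kernel} which holds on the behavior. As $L$ is arbitrary, the lag is infinite.
\end{example}

Put $o_0=C(p)$, and let $o_{i+1}=(\xi o_i)A(p)$ in DT and $o_{i+1}=\xi o_i+o_iA(p)$ in CT. The \emph{$L$-step observability matrix} $O_L$ is obtained by stacking $o_0,\dots,o_{L-1}$. If $Y_L$ stacks $y,\xi y,\dots,\xi^{L-1}y$, and $U_L$ is formed from $u$ in the same way, then solutions of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:stack}
Y_L=O_Lx+T_LU_L .
\end{equation}
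The entries of $O_L$ and $T_L$ are polynomials in $p,\dots,\xi^{L-1}p$.

\begin{definition}
The system $\Sigma$ is \emph{$L$-observable} if $O_L(t)$ is injective for every $p\in\Sch$ and every $t>0$. A \emph{hidden trajectory} is a solution of \eqref{eq:sys} with $u=0$, $y=0$ and $x(0)\ne0$.
\end{definition}

In DT, $L$-observability covers $t=0$ too, since $p$ can be shifted.

\medskip\noindent\textbf{Problem formulation:} we consider the following questions.

\textbf{(1)} Which behaviors of LPV-SSAs have a kernel representation, and what is their lag?

\textbf{(2)} Is there an algorithm which finds a kernel representation or reports that none exists?

\textbf{(3)} Is Example \ref{ex:basic} exceptional, or can the lag remain infinite under all small perturbations of a system?

\section{Main results}\label{sec:main}

The next three subsections answer these questions in turn. All proofs are in Section \ref{sec:proofs}.

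\subsection{Kernel representations vs.\ observability}

\begin{theorem}\label{thm:exist}
Let $\Sigma$ be a minimal LPV-SSA which satisfies RC, in DT or in CT, and let $L\ge1$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Beh(\Sigma)$ has a kernel representation of order $L$;
\item[(b)] $\Beh(\Sigma)$ has a polynomial kernel representation of order $L$;
\item[(c)] $\Sigma$ is $L$-observable.
\end{enumerate}
In that case, with $\Delta=\det(O_L^\top O_L)$ and $G=\operatorname{adj}(O_L^\top O_L)\,O_L^\top$, one such representation is
\begin{equation}\label{eq:explicit}
\Delta\,(Y_{L+1}-T_{L+1}U_{L+1})=O_{L+1}G\,(Y_L-T_LU_L).
\end{equation}
\end{theorem}

A discrete-time LTI behavior has a kernel representation exactly when it is closed \cite{Willems}. This criterion carries over.

\begin{corollary}\label{cor:closed}
Let $\Sigma$ be a minimal DT LPV-SSA which satisfies RC, with $\PP$ compact. Then $\Beh(\Sigma)$ has a kernel representation if and only if it is closed under pointwise convergence of $(y,u,p)$.
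\end{corollary}

\subsection{Decidability}

For a given $L$, condition (c) can be tested by real quantifier elimination. The difficulty is to know when to stop increasing $L$.

\begin{theorem}\label{thm:undec}
There is an integer $n_0$ for which the following problem is undecidable. The input is a DT LPV-SSA $\Sigma$ with rational matrices and
\[
\NX=n_0,\qquad \NU=\NY=\NP=1,\qquad \PP=[0,1],
\]
which satisfies RC and is minimal and span-reachable. The question is whether $\Beh(\Sigma)$ has a kernel representation. Moreover, no computable function of the matrices bounds the lag of those systems in this class whose lag is finite.
\end{theorem}

The proof gives $n_0<4\cdot10^6$; we have not tried to optimize this number. In the systems we construct, $\det A(\mathbf p)$ is constant and equal to $\pm1$.

The same construction has a consequence for control. For a DT plant with $D=0$, call any family of maps $u(t)=k_t(y(0),\dots,y(t),p)$ an \emph{output feedback}. It is \emph{stabilizing} if $x(t)\to0$ in closed loop for all $x(0)$ and all $p\in\Sch$.

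\begin{corollary}\label{cor:control}
Consider DT LPV-SSAs with rational matrices, $\NX=\NU=n_0$, $B=I$, $D=0$, $\NY=\NP=1$ and $\PP=[0,1]$, which satisfy RC. No algorithm distinguishes the following two cases, even when one of them is known to hold:
\begin{enumerate}
\item[(i)] an output feedback which is linear in $y$ and causal in $p$ brings the state to zero in a number of steps independent of $x(0)$ and $p$, and keeps it there;
\item[(ii)] no output feedback is stabilizing.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:exist}, like the results of \cite{Source}, reads the same in CT and in DT. Its algorithmic content is different in the two cases.

\begin{theorem}\label{thm:ct}
There is an algorithm with the following property. Given a CT LPV-SSA $\Sigma$ with rational matrices, whose scheduling set is a rational polyhedron with non-empty interior, it decides whether $\Beh(\Sigma)$ has a kernel representation. If so, it computes the lag and a polynomial kernel representation of that order.
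\end{theorem}

\subsection{Generic systems}

Under RC, the lag of a minimal system depends only on $\theta=(A_i,C_i)_{i=0}^{\NP}$, by Theorem \ref{thm:exist}. Let $\Theta$ be the vector space of these tuples for fixed $\NX,\NY,\NP$.

\begin{theorem}\label{thm:generic}
Let $\PP$ be compact and convex with non-empty interior. The following holds in DT and in CT.
\begin{enumerate}
\item[(a)] Let $\NY>\NP$ and $L_*=\lceil\NX/(\NY-\NP)\rceil$. For $\theta$ outside a proper algebraic subset of $\Theta$, every system which satisfies RC has lag at most $L_*$. On a non-empty open subset of $\Theta$, RC holds and the lag equals $L_*$.
\item[(b)] Let $\NY\le\NP$. On a non-empty open subset of $\Theta$, the system is minimal, RC holds, and there is no kernel representation.
\end{enumerate}
\end{theorem}

In particular, single-output systems always fall under case (b).

\subsection{Relationship with the prior results}

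By \cite[Theorem 4]{Source}, a minimal LPV-SSA which satisfies RC is structurally observable, that is, $O_{\NX}$ has full column rank over the field of meromorphic functions. Hence for $L=\NX$ the polynomial $\Delta$ in \eqref{eq:explicit} is nonzero. The proof of Theorem \ref{thm:exist} shows that \eqref{eq:explicit} is then exact for each scheduling signal along which $\Delta$ never vanishes. This agrees with the elimination theory of \cite{TothBeh}. The remaining scheduling signals are responsible for Theorem \ref{thm:undec}: in DT, one cannot decide whether equations of higher order will remove the spurious solutions that occur along them.

For a finite scheduling set in DT, $L$-observability for some $L$ is the pathwise observability of \cite{Babaali}, which is decidable. By Theorems \ref{thm:exist} and \ref{thm:undec}, decidability is lost when $\{0,1\}$ is replaced by $[0,1]$.

\section{Proofs of the results}\label{sec:proofs}

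\subsection{Auxiliary results: revealing and hiding the state}

We use \cite[Theorem 5]{Source} in the following form. If $\Sigma$ is observable and satisfies RC, then there are a scheduling signal $p_\mathrm{o}$, analytic in CT, and a time $t_\mathrm{o}$, such that for $u=0$ and $p=p_\mathrm{o}$ every nonzero initial state gives a nonzero output on $[0,t_\mathrm{o}]$. We call a piece of a scheduling signal with this property \emph{revealing}.

\begin{lemma}\label{lem:reveal}
Let $\Sigma$ be observable and satisfy RC, and let $p\in\Sch$, $t>0$, $L\ge1$. There are $\tilde p\in\Sch$ and $t_1>0$ with $\xi^i\tilde p(t_1)=\xi^ip(t)$ for $i<L$, such that for every nonzero solution of $\xi x=A(\tilde p)x$, the output $C(\tilde p)x$ is nonzero at some time before $t_1$ and at some time after $t_1$.
\end{lemma}

\begin{proof}
By RC, a nonzero solution never vanishes. It is therefore enough to place one revealing piece before $t_1$ and another after $t_1$.

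In DT, concatenate $p_\mathrm{o}|_{[0,t_\mathrm{o}]}$, $p|_{[t,t+L-1]}$ and $p_\mathrm{o}$.

In CT, the observability Gramian of $p_\mathrm{o}$ on $[0,t_\mathrm{o}]$ is positive definite. By continuity, $p_\mathrm{o}$ is also revealing on some compact interval $I\subset(0,t_\mathrm{o})$. Take time translates $p^1,p^2,p^3$ of $p_\mathrm{o},p,p_\mathrm{o}$ such that the translates of $(0,t_\mathrm{o})$, of a small neighborhood of $t$, and of $(0,t_\mathrm{o})$ are disjoint and occur in this order on the time axis. Let $t_1$ be the translate of $t$. Choose smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ and compact supports in these three intervals, equal to one on the translates of $I$ and near $t_1$. For a fixed $\mathbf p^*\in\PP$, put $\tilde p=\mathbf p^*+\sum_i\chi_i\,(p^i-\mathbf p^*)$. This signal takes values in $\PP$ by convexity.
\end{proof}

\begin{lemma}\label{lem:compact}
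A DT LPV-SSA with compact $\PP$ is $L$-observable for some $L$ if and only if it has no hidden trajectory.
\end{lemma}

\begin{proof}
The sets $\{(x_0,p):\|x_0\|=1,\ O_L(0)x_0=0\}$ are compact in the product topology and decrease with $L$. Their intersection is empty if and only if one of them is empty.
\end{proof}

\subsection{Existence: proof of Theorem \ref{thm:exist} and Corollary \ref{cor:closed}}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Clearly (b) implies (a).

\emph{(a) implies (c).} Suppose that \eqref{eq:kernel} represents $\Beh(\Sigma)$, but $O_L(t)$ is not injective for some $p$ and $t>0$. Take $\tilde p$ and $t_1$ from Lemma \ref{lem:reveal}. Along $\tilde p$, the matrix $O_L(t_1)$ has a nonzero kernel vector. Since transition matrices are invertible, some solution of $\xi x=A(\tilde p)x$ passes through this vector at time $t_1$. Its output $y$ satisfies $\xi^iy(t_1)=0$ for $i<L$. Define
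\[
\tilde y(s)=0\quad(s<t_1),\qquad \tilde y(s)=y(s)\quad(s\ge t_1).
\]
In CT, $\tilde y$ is of class $C^{L-1}$ and $\xi^{L-1}\tilde y$ is locally Lipschitz. In both CT and DT, the tuple $(\xi^i\tilde y(s))_{i=0}^L$ is zero for $s<t_1$. For $s\ge t_1$ it equals $(\xi^iy(s))_{i=0}^L$, except possibly at $s=t_1$ in CT. So $(\tilde y,0)$ satisfies \eqref{eq:kernel} for $\tilde p$, and $\tilde y$ must be a zero-input response of $\Sigma$. As $\tilde y$ vanishes before $t_1$, Lemma \ref{lem:reveal} gives $\tilde y=0$. But the same lemma shows that $y$ is nonzero at some time after $t_1$, a contradiction.

\emph{(c) implies (b).} We have $GO_L=\Delta I$, so by \eqref{eq:stack} all trajectories of $\Sigma$ with the regularity of Definition \ref{def:kernel} satisfy \eqref{eq:explicit}.

Conversely, let $(y,u)$ satisfy \eqref{eq:explicit} for some $p\in\Sch$. After subtracting the trajectory of $\Sigma$ with input $u$ and zero initial state, we may assume $u=0$. Let $t_0=0$ in DT and $t_0=1$ in CT. The first $L$ block rows of \eqref{eq:explicit} hold at $t_0$; in CT this follows by continuity. Since $\Delta(t_0)>0$, they give $Y_L(t_0)=O_L(t_0)x^*$ for some $x^*$. After subtracting the zero-input response with $x(t_0)=x^*$, we may assume $Y_L(t_0)=0$. The last block row now reads
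\[
\xi^Ly=\Delta^{-1}o_LG\,Y_L .
\]
In DT this is a recursion on $\mathbb N$. In CT it is a linear differential equation with smooth coefficients on $(0,\infty)$. Its initial data are zero, so $y=0$. Hence the original signal belongs to $\Beh(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
If the lag is finite, then $\Beh(\Sigma)$ is defined by the polynomial equations \eqref{eq:explicit}, so it is closed.

Let the lag be infinite. By Theorem \ref{thm:exist} and Lemma \ref{lem:compact}, some $p$ admits a hidden trajectory. The zero-input responses for this $p$ form a space of dimension less than $\NX$. For $\varepsilon\in[0,1]$ put $p^\varepsilon=(1-\varepsilon)p+\varepsilon p_\mathrm{o}$, and let $M(\varepsilon)$ be the infinite matrix which maps $x(0)$ to the zero-input response for $p^\varepsilon$. Its entries are polynomials in $\varepsilon$. Since $M(1)$ is injective, some $\NX\times\NX$ minor $\mu(\varepsilon)$ is a nonzero polynomial.

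As long as $M(0)$ is not injective, make a constant change of basis after which the first column of $M(0)$ is zero, and divide the first column of $M(\varepsilon)$ by $\varepsilon$. This keeps the entries polynomial and preserves the column space for $\varepsilon\ne0$. It also lowers the order of vanishing of $\mu$ at $0$, so the process stops. At the end, the columns of $M(0)$ are $\NX$ independent sequences, each a pointwise limit of zero-input responses for $p^\varepsilon$. One of them is not a zero-input response for $p$. So $\Beh(\Sigma)$ is not closed.
\end{proof}

\subsection{Undecidability: proof of Theorem \ref{thm:undec} and Corollary \ref{cor:control}}

A configuration of a Turing machine consists of a state, a head position and an arbitrary tape, which may have infinitely many non-blank symbols. It is \emph{immortal} if the machine never halts from it. Hooper \cite{Hooper} proved that it is undecidable whether a given Turing machine has an immortal configuration.

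The reduction has three steps. We first code the machine in the coefficients of a relation of fixed size. We then code this relation by one scalar inequality. Finally, we turn the solutions of the inequality into hidden trajectories. An \emph{infinite chain} of a relation $\mathcal R$ is a sequence $v_0,v_1,\dots$ with $(v_i,v_{i+1})\in\mathcal R$ for all $i$.

\begin{lemma}\label{lem:machine}
From a Turing machine one can compute sets $\mathcal R_1,\dots,\mathcal R_8\subseteq[0,1]^9\times[0,1]^9$, each defined within this cube by $22$ non-strict rational affine inequalities, such that $\mathcal R=\bigcup_e\mathcal R_e$ has an infinite chain if and only if the machine has an immortal configuration.
\end{lemma}

\begin{proof}
\emph{Coding of configurations.} Let the tape alphabet be $\{0,\dots,b-1\}$ and put $\pi_a(r)=(2a+r)/(2b)$. The intervals $\pi_a([0,1])$ are disjoint subsets of $[0,1]$. Assign to each $r\in[0,1]$ an infinite word $\delta(r)$ by the rule $\delta(\pi_a(r'))=a\,\delta(r')$ for $r'\in[0,1]$, with $\delta(r)=000\cdots$ if $r$ lies in none of the intervals. Choose distinct rationals $\kappa(q,a)\in[0,1]$ for all pairs of a state $q$ and a symbol $a$. The triple $(\kappa(q,a),l,r)$ stands for the configuration with state $q$, scanned symbol $a$, and half-tapes $\delta(l)$ and $\delta(r)$, both read away from the head.

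For $\gamma=(\kappa,l,r)$ and $\gamma'=(\kappa',l',r')$ in $[0,1]^3$, put
\[
\Lambda_5(\gamma,\gamma')=\Bigl(\kappa,\ \kappa',\ l'-\frac{l}{2b},\ r-\frac{r'}{2b}\Bigr),\qquad
\Lambda_6(\gamma,\gamma')=\Bigl(\kappa,\ \kappa',\ r'-\frac{r}{2b},\ l-\frac{l'}{2b}\Bigr).
\]
Let $S_5$ be the set of vectors $(\kappa(q,a),\kappa(q',c),a'/b,c/b)$, where $c$ is any symbol and the machine, in state $q$ and scanning $a$, writes $a'$, enters $q'$ and moves right. Define $S_6$ in the same way for left moves. Write $\gamma\to\gamma'$ if $\Lambda_j(\gamma,\gamma')\in S_j$ for $j=5$ or $j=6$.

For $j=5$, the last two coordinates of this condition say that $l'=\pi_{a'}(l)$ and $r=\pi_c(r')$, and $j=6$ is symmetric. So each step $\gamma\to\gamma'$ is a move of the machine. Conversely, coding a half-tape $a_1a_2\cdots$ by $\sum_i2a_i(2b)^{-i}$ turns each move into such a step. Hence $\to$ has an infinite chain if and only if there is an immortal configuration.

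\emph{Reduction to a fixed size.} We store $S_5$ and $S_6$ in one rational number. We may assume that they are not both empty. Choose a rational $\varepsilon>0$ with $S_5\cup S_6\subset\varepsilon\mathbb N^4$. Write each $\varepsilon(i_1,i_2,i_3,i_4)\in S_j$ as the word $1^{i_1}2^{i_2}3^{i_3}4^{i_4}j$, and let $\omega_1\cdots\omega_N$ be the concatenation of all these words. Put
\[
\psi_j(\rho)=\frac{2j-2+\rho}{12}\quad(1\le j\le 6),\qquad
\rho_0=\psi_{\omega_1}\circ\dots\circ\psi_{\omega_N}(1).
\]
The intervals $\psi_j([0,1])$ are disjoint and do not contain $1$. Write points of $[0,1]^9$ as $v=(\gamma,\eta,\rho,\tau)$ with $\gamma\in[0,1]^3$ and $\eta\in[0,1]^4$, and let $e_j$ be the unit vectors of $\R^4$. The eight sets consist of the following pairs $(v,v')$.
\begin{itemize}
\item \emph{Read $j$}, for $j=1,\dots,6$: $\ \gamma'=\gamma$, $\ \rho=\psi_j(\rho')$, $\ \tau'=\tau-1/N$, and $\eta'=\eta+\varepsilon e_j$ if $j\le4$, while $\eta'=0$ if $j\ge5$.
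\item \emph{Execute $j$}, for $j=5,6$: $\ \psi_j(0)\le\rho\le\psi_j(1)$, $\ \Lambda_j(\gamma,\gamma')=\eta$, and $(\eta',\rho',\tau')=(0,\rho_0,1)$.
\end{itemize}
Counting an equation as two inequalities, each set needs at most $22$ inequalities. We repeat some of them to get exactly $22$.

Each read step lowers $\tau$ by $1/N$, so an infinite chain contains infinitely many execute steps. After any execute step, the read steps follow $\omega_1\omega_2\cdots$ from its beginning, starting with $\eta=0$. Hence at every step \emph{execute $j$} other than the first execute step, we have $\eta\in S_j$ and so $\gamma\to\gamma'$. Read steps leave $\gamma$ unchanged, so $\to$ has an infinite chain.

Conversely, if $\gamma\to\gamma'$, then $(\gamma',0,\rho_0,1)$ is reached from $(\gamma,0,\rho_0,1)$ by reading all letters before the last letter of the required entry and then executing.
\end{proof}

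\begin{lemma}\label{lem:ineq}
There are fixed integers $K$ and $J$ with the following property. From any $\mathcal R_1,\dots,\mathcal R_8$ as in Lemma \ref{lem:machine}, one can compute rational affine functions $\ell_1,\dots,\ell_J$ on $\R^K$ such that $\mathcal R$ has an infinite chain if and only if some sequence $z\in[0,1]^{\mathbb N}$ satisfies
\begin{equation}\label{eq:ineq}
1+z_t\le\sum_{j=1}^J\max\{0,\ \ell_j(z_{t-K},\dots,z_{t-1})\}\qquad\text{for all }t\ge K .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R_e$ be defined by $g_{e,i}(v,v')\ge0$ for $1\le i\le22$, scaled so that $|g_{e,i}|\le1$ on the cube. For $e=1,\dots,8$, the \emph{frame} with label $e$ is the following word of length $T=59$ over $\{0,1,*\}$:
\[
\underbrace{1\,1}_{\text{header}}\ 0\ \
\underbrace{\beta_1\,0\,\beta_2\,0\cdots\beta_8\,0}_{\text{label}}\ \
\underbrace{(*\,0)^9}_{\text{data}}\ \
\underbrace{0^{22}}_{\text{checks}},
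\]
where $\beta_e=1$ and the other $\beta_i$ are $0$. In a concatenation of frames,
\begin{equation}\label{eq:sync}
\text{any two adjacent positions either form a header or contain the letter }0 .
\end{equation}
Let $K=2T$. A \emph{window} is a word of length $K$ which occurs in a concatenation of frames. The number $J$ of windows does not depend on $\mathcal R$. A window meets at most three frames, so $J\le59\cdot8^3$. Any $T+1$ consecutive positions contain a header. By \eqref{eq:sync}, a window therefore determines its own alignment with the frames.

For a window $W$ and $\zeta\in[0,1]^K$, put
\[
d_W(\zeta)=\sum_{i:\,W_i=0}\zeta_i+\sum_{i:\,W_i=1}(1-\zeta_i).
\]
Two distinct windows $W,W'$ have a position where one carries $0$ and the other $1$. If their alignments differ, this follows from \eqref{eq:sync}. If their alignments agree, it holds because their stars are at the same positions. Thus
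\begin{equation}\label{eq:apart}
d_W(\zeta)+d_{W'}(\zeta)\ge1 .
\end{equation}

Next we define an affine function $h_W$. Suppose that the position following $W$ is the $i$th check position of a frame. Then $W$ contains the label $e$ and the data part of that frame, as well as the whole preceding frame. Put $h_W(\zeta)=g_{e,i}(v,v')$, where $v$ and $v'$ are the entries of $\zeta$ at the stars of the preceding and the current frame. For all other windows put $h_W=1$. The required functions, indexed by windows, are
\[
\ell_W=1+h_W-4d_W .
\]
If $\ell_W(\zeta)>0$, then $d_W(\zeta)<1/2$. By \eqref{eq:apart}, at most one $\ell_W$ is positive at any point of the cube.

Let $v_0,v_1,\dots$ be an infinite chain, with $(v_{i-1},v_i)\in\mathcal R_{e_i}$. Take $e_0$ arbitrary, concatenate the frames with labels $e_0,e_1,\dots$, and replace the stars of the $i$th frame by $v_i$. Call the resulting sequence $z$. For $t\ge K$, the window $W$ preceding position $t$ has $d_W=0$. If $t$ is a check position, then $h_W\ge0=z_t$, and otherwise $h_W=1\ge z_t$. So \eqref{eq:ineq} holds.

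Conversely, let $z$ satisfy \eqref{eq:ineq}. For each $t\ge K$, exactly one window $W^t$ has $\ell_{W^t}>0$ at $(z_{t-K},\dots,z_{t-1})$. At this point,
\begin{equation}\label{eq:sound}
d_{W^t}<1/2\qquad\text{and}\qquad h_{W^t}\ge z_t+4d_{W^t}\ge0 .
\end{equation}
Place $W^t$ on the positions $t-K,\dots,t-1$. Each of its letters $0$ and $1$ is at distance less than $1/2$ from the corresponding entry of $z$. So no position carries $0$ in one of these windows and $1$ in another. The overlap of $W^t$ and $W^{t+1}$ contains a header of $W^t$, which by \eqref{eq:sync} is also a header of $W^{t+1}$. Hence all the $W^t$ agree on one division of the time axis into frames.

Consider a frame which starts after time $K$. The $22$ windows preceding its check positions all contain its label part, so they assign it the same label $e$. By \eqref{eq:sound}, the data $v$ of the preceding frame and $v'$ of this frame satisfy $g_{e,i}(v,v')\ge0$ for all $i$. The data of the successive frames therefore form an infinite chain.
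\end{proof}

\begin{lemma}\label{lem:system}
From rational affine functions $\ell_1,\dots,\ell_J$ on $\R^K$ one can compute a DT LPV-SSA $\Sigma$ with rational matrices, $\NX=(K+2)(J+1)$, $\NU=\NY=\NP=1$ and $\PP=[0,1]$, such that:
\begin{enumerate}
\item[(a)] $\Sigma$ satisfies RC, and it is observable and span-reachable;
\item[(b)] $\Sigma$ has a hidden trajectory if and only if \eqref{eq:ineq} has a solution $z\in[0,1]^{\mathbb N}$;
\item[(c)] no hidden trajectory of $\Sigma$ converges to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $V=\R^{K+2}$ have coordinates $(c,\zeta_1,\dots,\zeta_K,s)$. Let $\hat\ell_j(\zeta,c)$ be the linear function with $\hat\ell_j(\zeta,1)=\ell_j(\zeta)$. Define linear maps, affine in $\mathbf p$, by
\begin{align*}
F_j(\mathbf p)(c,\zeta,s)&=\bigl(c,\ \zeta,\ s+\mathbf p\,\hat\ell_j(\zeta,c)\bigr),\qquad j=1,\dots,J,\\
F_{J+1}(\mathbf p)(c,\zeta,s)&=\bigl(c,\ (\zeta_2,\dots,\zeta_K,s-c),\ \zeta_1-\mathbf p\,c\bigr),\\
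H(\mathbf p)(c,\zeta,s)&=\zeta_1-\mathbf p\,c .
\end{align*}
The state of $\Sigma$ consists of blocks $x^1,\dots,x^{J+1}\in V$. With $e_c$ the unit vector of the coordinate $c$, the equations are
\begin{align*}
x^{j+1}(t+1)&=F_j(p(t))\,x^j(t),\qquad j=1,\dots,J,\\
x^1(t+1)&=F_{J+1}(p(t))\,x^{J+1}(t)+e_c\,u(t),\\
y(t)&=H(p(t))\,x^{J+1}(t).
\end{align*}
Each $F_j(\mathbf p)$ has constant determinant $\pm1$. The same is then true of $A(\mathbf p)$, so RC holds.

\emph{Hidden trajectories.} Let $u=0$. The initial content of each block travels cyclically through the blocks, independently of the others. We call it a \emph{thread}. The coordinate $c$ is constant along a thread, and a nonzero thread never becomes zero. At each time exactly one thread is in block $J+1$, and it alone determines $y$. So $y=0$ if and only if every thread has zero output at each of its visits to that block. In particular, a hidden trajectory exists if and only if, for some $p$, there is a nonzero thread with zero output.

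Consider such a thread. A \emph{round} is a passage through the blocks $1,\dots,J+1$. Number the rounds after the first visit to block $J+1$ by $i=0,1,\dots$. The map $F_{J+1}$ writes the output into $s$, so each of these rounds starts with $s=0$. Let $p_{i,j}$ be the scheduling value used in block $j$ of round $i$. Since $\zeta$ is shifted once per round, there is a sequence $z$ with $\zeta=(z_i,\dots,z_{i+K-1})$ during round $i$. The output and state equations become
\begin{equation}\label{eq:thread}
z_i=p_{i,J+1}\,c,\qquad
c+z_{i+K}=\sum_{j=1}^Jp_{i,j}\,\hat\ell_j(z_i,\dots,z_{i+K-1},c)\qquad(i\ge0).
\end{equation}
If $c=0$, then $z=0$ and the thread is zero, which is excluded. So $c\neq0$, which proves (c), and we can scale the thread so that $c=1$.

For $c=1$, the first equation in \eqref{eq:thread} is solvable with $p_{i,J+1}\in[0,1]$ if and only if $z_i\in[0,1]$. As $p_{i,1},\dots,p_{i,J}$ range over $[0,1]$, the sum in the second equation fills an interval which contains $0$ and has upper end $\sum_j\max\{0,\ell_j\}$. Since $1+z_{i+K}>0$, the second equation is solvable if and only if \eqref{eq:ineq} holds for $t=i+K$. So a hidden trajectory yields a solution of \eqref{eq:ineq}. Conversely, given such a solution, choose the $p_{i,j}$ to satisfy \eqref{eq:thread} with $c=1$. Start from $x^1(0)=(1,z_0,\dots,z_{K-1},0)$, with the other blocks zero. The resulting trajectory is hidden. This proves (b).

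\emph{Observability.} Let $x(0)\ne0$ and pick a nonzero thread. If $c=0$ on it, we have just seen that its output is nonzero at some time, for every $p$. If $c\ne0$, let $t$ be the time of its first visit to block $J+1$. Then $y(t)=\zeta_1-p(t)c$, where $\zeta_1$ does not depend on $p(t)$. This is nonzero for a suitable $p(t)$.

\emph{Span-reachability.} Let $X$ be a subspace which is invariant under $A_0$ and $A_1$ and contains $e_c$ in block $1$. Since $F_j(0)=I$ for $j\le J$, if $X$ contains a vector in block $1$, then it contains its copy in every block. The matrix $A_1$ maps $e_c$ in block $J+1$ to $-e_s$ in block $1$. The map $F_{J+1}(0)$ sends $e_s$ to $e_{\zeta_K}$, and $e_{\zeta_i}$ to $e_{\zeta_{i-1}}$ for $i\ge2$. So $X$ contains all unit vectors in all blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
Let $n_0=(K+2)(J+1)$ with $K$ and $J$ from Lemma \ref{lem:ineq}. Then $n_0\le120\,(59\cdot8^3+1)<4\cdot10^6$. Lemmas \ref{lem:machine}--\ref{lem:system} turn a Turing machine into a system $\Sigma$ of the stated class, which has a hidden trajectory if and only if the machine has an immortal configuration. By Lemma \ref{lem:compact} and Theorem \ref{thm:exist}, $\Beh(\Sigma)$ has a kernel representation if and only if the machine has no immortal configuration. Hooper's theorem gives the first claim.

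For a given $L$, injectivity of $O_L$ on $[0,1]^L$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable bound on finite lags would therefore decide the problem. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:control}]
Take $A$ and $C$ from the preceding proof, and put $B=I$ and $D=0$.

If the machine has no immortal configuration, the plant is $L$-observable for some $L$. Apply $u(t)=0$ for $t<L$. Then $x(0)=\Delta^{-1}GY_L(0)$, so $x(L)$ is a linear function of the past outputs, with coefficients depending on past scheduling values. Apply $u(L)=-A(p(L))x(L)$, and $u=0$ afterwards. This is case (i).

Otherwise, some $p$ admits a hidden trajectory $\bar x$. Under any output feedback, the closed-loop trajectories for this $p$ starting from $0$ and from $\bar x(0)$ have the same inputs and outputs, by induction on $t$. Their states differ by $\bar x$. By Lemma \ref{lem:system}(c), they cannot both converge to zero. This is case (ii).
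\end{proof}

\subsection{Continuous time: proof of Theorem \ref{thm:ct}}

We use two results of Denef and Lipshitz \cite[Theorems 2.10 and 3.1]{DL}. They concern a finite system of polynomial equations, with rational coefficients, in several unknown functions of one variable $t$ and their derivatives. First, if the system has a solution in $\R[[t]]$ modulo $t^L$ for every $L$, then it has a solution in $\R[[t]]$. Second, it is decidable whether it has a solution in $\R[[t]]$.

After factoring out the unobservable subspace, which can be done over $\mathbb Q$, we may assume that $\Sigma$ is minimal. Write $\PP=\{\mathbf p:a_i(\mathbf p)\ge0,\ 1\le i\le m\}$ with nonzero rational affine functions $a_i$. Consider the system
\begin{equation}\label{eq:formal}
\dot x=A(p)x,\qquad C(p)x=0,\qquad \lambda\,x^\top x=1,\qquad a_i(p)=\sigma_i^2\quad(1\le i\le m)
\end{equation}
in the unknowns $x,p,\lambda,\sigma_1,\dots,\sigma_m$. We claim that it has a solution modulo $t^L$ if and only if $\Sigma$ is not $L$-observable.

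Suppose that $O_L(t_0)x_0=0$ for some $p\in\Sch$, $t_0>0$ and $x_0\ne0$. Take the Taylor series at $t_0$ of $p$ and of the solution of $\dot x=A(p)x$ with $x(t_0)=x_0$. They satisfy the first two equations modulo $t^L$, and $x^\top x$ is invertible in $\R[[t]]$. The function $a_i(p)$ is nonnegative on both sides of $t_0$. So its Taylor series is zero, or it starts with an even power and a positive coefficient. In both cases it is a square in $\R[[t]]$.

Conversely, take a solution modulo $t^L$. Then $x(0)\ne0$. Differentiating the first two equations gives $O_Lx(0)=0$, where $O_L$ is evaluated at the derivatives of $p$ of order less than $L$ at $t=0$. It remains to realize these derivatives by a signal in $\Sch$. Let $\bar p$ be the truncation of $p$ to degree less than $L$, let $\mathbf p^*$ be an interior point of $\PP$, and put
\[
\hat p(t)=\bar p(t)+t^{2L}\bigl(\mathbf p^*-\bar p(0)\bigr).
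\]
The polynomial $a_i(\bar p)$ has degree less than $L$ and is a square modulo $t^L$. If it is nonzero, its lowest term has even degree and a positive coefficient, and this is also the lowest term of $a_i(\hat p)$. If it is zero, then $a_i(\hat p)=t^{2L}a_i(\mathbf p^*)\ge0$. Hence $\hat p(t)\in\PP$ for small $|t|$. Let $\chi$ be a smooth function with values in $[0,1]$ and small support, equal to one near $0$. Then $t\mapsto\mathbf p^*+\chi(t-1)(\hat p(t-1)-\mathbf p^*)$ belongs to $\Sch$ and has the required derivatives at $t=1$. This proves the claim.

By the claim, Theorem \ref{thm:exist} and the first result of \cite{DL}, the lag is infinite if and only if \eqref{eq:formal} has a solution in $\R[[t]]$. By the second result, this is decidable. For a given $L$, solvability modulo $t^L$ is a first-order sentence in finitely many real coefficients. So if the lag is finite, it is found by testing $L=1,2,\dots$, and \eqref{eq:explicit} is the required representation. \qed

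\subsection{Generic systems: proof of Theorem \ref{thm:generic}}

Since $\PP$ is compact, RC is an open condition on $\theta$. By the rank condition of \cite{Kalman}, observable systems form a dense open subset of $\Theta$. Fix an interior point $\mathbf p^*$ of $\PP$.

\emph{The upper bound in (a).} Put $\mathbf A=[A_0\ \cdots\ A_{\NP}]$, $\mathbf C=[C_0\ \cdots\ C_{\NP}]$ and $z=\left[\begin{smallmatrix}1\\p\end{smallmatrix}\right]\otimes x$. For $u=0$, the system reads $\xi x=\mathbf Az$, $y=\mathbf Cz$. Write $x_j,p_j,z_j$ for the values of $\xi^jx,\xi^jp,\xi^jz$ at a given time. Then $z_j$ is a polynomial in $(x_i,p_i)_{i\le j}$ which does not involve $\theta$, and its first block is $x_j$. Let $L=L_*$. If $\Sigma$ is not $L$-observable, there are such data with $\|x_0\|=1$ and
\begin{equation}\label{eq:incidence}
\mathbf Az_j=x_{j+1}\quad(0\le j<L-1),\qquad \mathbf Cz_j=0\quad(0\le j<L).
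\end{equation}
We bound the dimension of the semialgebraic set of all $\theta$ for which such data exist. There are two cases.

Suppose that $z_0,\dots,z_{L-1}$ are linearly independent. For fixed data, \eqref{eq:incidence} consists of $(L-1)\NX+L\NY$ independent affine conditions on $\theta$. The data depend on $L(\NX+\NP)-1$ parameters. So these $\theta$ form a set of codimension at least $L(\NY-\NP)-\NX+1\ge1$.

Otherwise, since $z_0\ne0$, there is $j$ with $1\le j<L$ such that $z_0,\dots,z_{j-1}$ are independent and $z_j=\sum_{i<j}\alpha_iz_i$. Then $x_j=\sum_{i<j}\alpha_ix_i$. The equations $\mathbf Az_i=x_{i+1}$ and $\mathbf Cz_i=0$ for $i<j$ are $j(\NX+\NY)$ independent affine conditions on $\theta$. They involve only the data $(x_i,p_i,\alpha_i)_{i<j}$, which depend on $j(\NX+\NP+1)-1$ parameters. So these $\theta$ form a set of codimension at least $j(\NY-\NP-1)+1\ge1$.

A finite union of semialgebraic sets of positive codimension lies in a proper algebraic subset. Outside it, $\Sigma$ is $L_*$-observable and hence observable. Under RC, Theorem \ref{thm:exist} shows that its lag is at most $L_*$.

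\emph{Sharpness in (a).} If $L_*=1$, there is nothing more to prove. Otherwise let $L=L_*-1$, so that $L(\NY-\NP)\le\NX-1$. Consider the system with state $(c,x')\in\R\times\R^{\NX-1}$, where $c$ is constant in time and
\[
\xi x'=A'x',\qquad y=\begin{bmatrix}(p-\mathbf p^*)\,c\\ C'x'\end{bmatrix}.
\]
Here $A'$ is the cyclic permutation with $e_i^\top A'=e_{i+1}^\top$, and $C'$ has the rows $e_{1+iL}^\top$ for $0\le i<\NY-\NP$. This system satisfies RC. The rows of $C',C'A',\dots,C'(A')^{L-1}$ are distinct unit vectors. Therefore the map
\[
(x_0,p_0,\dots,p_{L-1})\mapsto O_Lx_0
\]
vanishes and has a surjective derivative at the point given by $x_0=(1,0)$ and $p\equiv\mathbf p^*$. By the implicit function theorem, it has a nearby zero for every nearby $\theta$. At this zero $x_0\ne0$, and $(p_0,\dots,p_{L-1})$ comes from a signal in $\Sch$ because $\mathbf p^*$ is an interior point. So no nearby system is $L$-observable. Removing the algebraic subset found above leaves a non-empty open set on which the lag is $L_*$.

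\emph{Part (b).} Take the constant matrix $A(\mathbf p)=\operatorname{diag}(1,2,\dots,\NX)$. Choose $C$ with $C(\mathbf p)e_1=\Pi(\mathbf p-\mathbf p^*)$, where $\Pi:\R^{\NP}\to\R^{\NY}$ is linear and onto. For $\theta$ near this system and $\mathbf p$ near $\mathbf p^*$, the matrix $A(\mathbf p)$ has a real unit eigenvector $v(\theta,\mathbf p)$ near $e_1$, which depends smoothly on $(\theta,\mathbf p)$. For the unperturbed system, $\mathbf p\mapsto C(\mathbf p)v(\theta,\mathbf p)$ vanishes at $\mathbf p^*$ and has derivative $\Pi$. By the implicit function theorem, it has a zero $\mathbf p\in\PP$ for every nearby $\theta$. The constant scheduling signal with this value and the initial state $v(\theta,\mathbf p)$ give a hidden trajectory. By Theorem \ref{thm:exist}, the observable systems in a small neighborhood form the required open set. \qed

\section{Conclusions}

For minimal LPV-SSAs which satisfy RC, with smooth scheduling in continuous time, the state can be eliminated exactly if and only if the system is $L$-observable for some $L$, and the least such $L$ is the lag. For compact scheduling sets this holds generically precisely when $\NY>\NP$. The property is decidable in continuous time for rational polyhedral scheduling sets. In discrete time it is undecidable, even for single-input single-output systems of a fixed dimension with one scheduling variable. An algorithmic theory of exact kernel representations in discrete time must therefore restrict the systems or the scheduling signals. The smallest state dimension for which undecidability holds is left open, as are the complexity of the continuous-time problem and the case of rate-bounded scheduling.

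\end{document}
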